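# Aligned-MTL as Damped Gradient Descent: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), the gradients of several objectives must be merged into one update. Aligned-MTL, due to Senushkin, Patakin, Kuznetsov and Konushin, does this by equalizing the singular values of the gradient matrix. We give a self-contained proof of its convergence theorem in two displayed formulas. The proof uses only that alignment multiplies each principal coordinate of the ordinary gradient by a factor between $1/\kappa$ and $1$, where $\kappa$ is the condition number.

The original proof relies on two assumptions missing from the printed statement. We remove one and improve the constant. The other, a bound on $\kappa$, cannot be omitted, because the printed statement is false without it, even for two quadratics. If the task gradients are independent wherever the cumulative gradient is nonzero, we show that the cumulative gradient tends to zero without either assumption.

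## 1. Introduction

An MTL model is trained on several objectives that share parameters. Their gradients may point in opposing directions or differ greatly in length, so many methods modify them before taking a step. One then has to check that the modified step still optimizes the intended weighted objective.

For Aligned-MTL, this is the main theorem of Senushkin et al. [1, Theorem 1]. To our knowledge, the appendix of [1] contains its only earlier proof. That proof starts from a descent lemma and expands the decrease of the loss in task space. It bounds the projections of the weight vector from below by a constant $\varepsilon$, trades the smallest singular value for the largest, and finally recovers the gradient through an operator-norm inequality.

In this work, we compare the aligned gradient directly with the ordinary gradient, coordinate by coordinate. The gradient never leaves the estimate, so it does not have to be recovered. The constant $\varepsilon$, the norm of the weights and the operator-norm step all disappear. What remains is the classical argument for gradient descent, preceded by the fact that $p\ge p^2$ on $[0,1]$. The resulting bound is linear in the condition number, whereas the original is quadratic.

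The printed theorem cannot be proved literally, since it is false (Sec. 5). Our Theorem 1 gives every conclusion reached by the original proof, under strictly weaker assumptions than that proof uses. Its proof, at the start of Appendix A, needs only the definitions. The remaining results show what happens when the condition number is not bounded.

## 2. Related Work

Bounding the decrease of a smooth function along a scaled gradient and summing over steps is classical [6]. Both [1] and our proof follow this scheme. Senushkin et al. also record a parameter-space formula for alignment [1, Sec. 5.1] when discussing its computational cost, but do not use it in their analysis. It is our starting point.

The closest analysis of another MTL method is that of CAGrad [2], which bounds the sum of squared gradient norms for updates $d$ with $\|d-g\|\le c\|g\|$ and $c<1$. Our damping factors place the aligned gradient in such a ball with $c=1-1/\kappa$. Hu, Ho and Yu [3] build a general theory on the condition $\langle g,d\rangle\ge c\|d\|^2$, of which the first inequality in (4) is an instance. They deduce Pareto stationarity for directions in the convex hull of the task gradients, but an aligned gradient need not lie there. Quinton and Rey [5] show that the aligned gradient can conflict with an individual task, and they compare trajectories numerically on quadratics.

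Our supplementary Theorem 2 borrows two ideas. Excluding degenerate limits through an independence assumption comes from the analysis of Nash-MTL [4]. Using Lipschitz continuity to pass from a vanishing subsequence of gradients to the whole sequence is standard; see [7]. None of the cited results is used as a black box.

## 3. Multi-Task Learning

### 3.1. Notation

Consider objectives $\mathcal L_1,\dots,\mathcal L_T:\mathbb R^m\to\mathbb R$ and fixed weights $w_i>0$ that sum to one. The cumulative objective is $\mathcal L_0=\sum_i w_i\mathcal L_i$. The gradient matrix $G$ has columns $\nabla\mathcal L_i(\theta)$, and $g=Gw=\nabla\mathcal L_0(\theta)$.

Let $G=U\Sigma V^\top$ be a compact singular value decomposition. Thus $R=\operatorname{rank}G$, the singular values are $\sigma_1\ge\dots\ge\sigma_R>0$, and $U,V$ have orthonormal columns $u_r,v_r$. The aligned gradient and the condition number are

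$$
\hat g=\sigma_R\,UV^\top w,\qquad \kappa=\sigma_1/\sigma_R. \tag{1}
$$

If $G=0$, we set $\hat g=0$ and $\kappa=1$. Aligned-MTL is the iteration $\theta_{t+1}=\theta_t-\alpha\hat g_t$, where a subscript $t$ means evaluation at $\theta_t$. We write $\Delta_t=\mathcal L_0(\theta_t)-\inf\mathcal L_0$.

### 3.2. Assumptions

The statement in [1] has the following hypothesis.

* **(S)** Each of $\mathcal L_0,\dots,\mathcal L_T$ is bounded below and has a $\Lambda$-Lipschitz gradient, and $0<\alpha\le1/\Lambda$.

Its proof invokes two more, with constants independent of $t$.

* **(K)** $\kappa_t\le K$. This appears in [1] as $\sigma_R/\sigma_1>C$.
* **(E)** $w^\top v_r>\varepsilon>0$. This serves to keep $\|V^\top w\|$ away from zero.

A remark in [1, Sec. 4.1] also takes the task gradients to be linearly independent by default, although the algorithm and the proof are written for any rank.

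The conclusion in [1] is worded as linear convergence to a Pareto-stationary point with $\nabla\mathcal L_0=0$. The end of the proof specifies the meaning: $g_t\to0$, at the $O(1/N)$ rate of $N$ steps of gradient descent. This is the usual bound on $\min_{t<N}\|g_t\|^2$.

## 4. Aligned-MTL

### 4.1. Gradient Alignment as Damping

Since $g=U\Sigma V^\top w$, definition (1) can be written as

$$
\hat g=U\operatorname{diag}\Big(\frac{\sigma_R}{\sigma_1},\dots,\frac{\sigma_R}{\sigma_R}\Big)U^\top g. \tag{2}
$$

No factor exceeds $1$, so a step size that is safe for gradient descent remains safe. No factor is below $1/\kappa$, so at least that fraction of the guaranteed progress is kept.

### 4.2. Convergence Analysis

**Definition 1.** A point is *Pareto-stationary* if zero lies in the convex hull of the task gradients at that point.

Every zero of $\nabla\mathcal L_0$ is Pareto-stationary, with the prescribed weights $w$ as coefficients.

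**Theorem 1 (Aligned-MTL).** *Under (S),*

$$
\sum_{t=0}^{\infty}\frac{\|g_t\|^2}{\kappa_t}\le\frac{2\Delta_0}{\alpha}. \tag{3}
$$

*If (K) also holds, then $g_t\to0$ and*

$$
\min_{0\le t<N}\|g_t\|^2\le\frac{2K\Delta_0}{\alpha N}\qquad(N\ge1).
$$

*In that case every accumulation point of $(\theta_t)$ is a Pareto-stationary point with $\nabla\mathcal L_0=0$.*

Neither (E) nor independence is needed, and the rank may change between steps. The estimate in [1] gives the same rate with $K^2\|w\|^2/\varepsilon^2$ in place of $K$. Since $\varepsilon\le\|w\|$, our constant is smaller by a factor of at least $K$.

**Remark.** Geometric convergence follows if one adds Polyak's condition [8], $\|\nabla\mathcal L_0\|^2\ge2\mu(\mathcal L_0-\inf\mathcal L_0)$ with $\mu>0$. The one-step estimate (5) then gives $\Delta_{t+1}\le(1-\alpha\mu/K)\Delta_t$ and $\|\hat g_t\|^2\le\|g_t\|^2\le2K\Delta_t/\alpha$. The steps therefore decay geometrically, and $\theta_t$ converges geometrically to a minimizer.

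Without (K), the gradient can fail to vanish in only one way.

**Theorem 2 (Arbitrary conditioning).** *Under (S), either $g_t\to0$, or $\theta_t$ converges to a point where $\nabla\mathcal L_0\ne0$ and the task gradients are linearly dependent. In particular, $g_t\to0$ if the task gradients are independent wherever $\nabla\mathcal L_0\ne0$.*

The last hypothesis is the default assumption of [1], imposed at all points except the zeros of $\nabla\mathcal L_0$, where it cannot hold. Both theorems are proved in Appendix A.

## 5. Synthetic Examples

The following examples rule out stronger readings of the original statement. In each, $\theta=(x,y)$, $w=(\frac12,\frac12)$ and $\alpha\in(0,1]$, and (S) holds with $\Lambda=1$. The proofs are in Appendix B.

**Proposition 1 (The printed statement fails).** *Let $\mathcal L_{1,2}=\frac12\big((x\pm1)^2+y^2\big)$ and $x_0,y_0>0$. The task gradients are independent at every iterate, and*

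$$
\theta_t\to\Big(\frac{x_0}{1+y_0},\,0\Big),
$$

*where $\nabla\mathcal L_0\neq0$. If $x_0>1+y_0$, the limit is not even Pareto-stationary.*

For instance, the run from $(4,1)$ converges to $(2,0)$, where the task gradients are $(3,0)$ and $(1,0)$.

**Proposition 2 (Limits on the rate).** *Let $h(x)=\log(1+e^{-x})$, $\mathcal L_1=h(x)$ and $\theta_0=0$. For both choices of $\mathcal L_2$ below, the task gradients are independent everywhere.*

*(a) If $\mathcal L_2=h(y)$, then $\kappa_t=1$ and $\|g_t\|\ge1/(2t+4)$, and the iterates have no accumulation point.*

*(b) If $\mathcal L_2=-\arctan y$, then $\|g_t\|\ge1/\big(2+2\log^2(t+1)\big)$.*

By (a), even perfect conditioning gives neither a geometric rate nor convergence of the iterates. By (b), independence cannot replace (K) in the $O(1/N)$ bound.

**Remark.** Dropping (E) does enlarge the theorem. Start the quadratics of Proposition 1 on the axis $y=0$. Then $R=1$, $\kappa_t=1$ and $\hat g_t=g_t=(x_t,0)$, so Theorem 1 applies. However, $|w^\top v_1|=|x_t|/\sqrt{2x_t^2+2}\to0$, so (E) fails.

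## 6. Discussion

Assumption (K), inherited from the original proof, is restrictive. For independent task gradients it gives $\|g_t\|\ge\sigma_1(G_t)\|w\|/K$. It can then hold only on runs along which every task gradient tends to zero. Inequality (3) and Theorem 2 are free of this restriction. All our results concern the exact iteration (1), with no numerical cutoff on small singular values.

The appendix of [1] has a separate theorem for an approximation, Aligned-MTL-UB, which we do not claim. That variant factors $G=JZ$ and aligns only $Z$, so (2) no longer holds, and the step can increase the loss. For example, take $Z=\operatorname{diag}(3,1)$, $J=\left(\begin{smallmatrix}1&-2\\0&1/2\end{smallmatrix}\right)$ and equal weights. The gradient is $(\frac12,\frac14)$, its aligned replacement is $(-\frac12,\frac14)$, and their inner product is $-\frac3{16}$.

## 7. Conclusion

Aligned-MTL is gradient descent with each principal coordinate damped by a factor in $[1/\kappa,1]$. This observation reduces its convergence proof to the single-task computation, removes one assumption and improves the constant. Without a bound on $\kappa$, the rate can be lost, and the method can stall at a point where the task gradients are dependent.

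## A. Convergence Analysis

**Synopsis.** The first proof establishes the main theorem directly from (1), and uses (S) only for $\mathcal L_0$. The second proof builds on it to treat runs on which (K) may fail.

**Proof (Theorem 1).** In the orthonormal system $u_1,\dots,u_R$, the vector $g$ has coordinates $c_r=\sigma_rv_r^\top w$. The vector $\hat g$ has coordinates $p_rc_r$, where $p_r=\sigma_R/\sigma_r\in[1/\kappa,1]$. Since $p_r\ge p_r^2$ and $p_r\ge1/\kappa$,

$$
\langle g,\hat g\rangle\ge\|\hat g\|^2
\qquad\text{and}\qquad
\langle g,\hat g\rangle\ge\|g\|^2/\kappa. \tag{4}
$$

Both are trivial if $G=0$. The Lipschitz condition, followed by $\alpha\Lambda\le1$ and (4), gives

$$
\begin{aligned}
\mathcal L_0(\theta)-\mathcal L_0(\theta-\alpha\hat g)
&=\int_0^\alpha\langle\nabla\mathcal L_0(\theta-s\hat g),\hat g\rangle\,ds\\
&\ge\alpha\langle g,\hat g\rangle-\frac{\alpha^2\Lambda}{2}\|\hat g\|^2
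\;\ge\;\frac\alpha2\langle g,\hat g\rangle
\;\ge\;\frac{\alpha}{2\kappa}\|g\|^2.
\end{aligned} \tag{5}
$$

Summing over the iterates gives (3). Under (K) we obtain $\sum_t\|g_t\|^2\le2K\Delta_0/\alpha$, which yields both $g_t\to0$ and the rate. By continuity, $\sum_iw_i\nabla\mathcal L_i=0$ at every accumulation point. ∎

**Proof (Theorem 2).** We first bound the steps. Apply (5) to the single objective $\mathcal L_i$, for which $\hat g=g$ and $\kappa=1$, with step size $1/\Lambda$. This gives $\|\nabla\mathcal L_i\|^2\le2\Lambda(\mathcal L_i-\inf\mathcal L_i)$. As $\mathcal L_0(\theta_t)$ is nonincreasing,

$$
\sum_iw_i\|\nabla\mathcal L_i(\theta_t)\|^2\le2\Lambda\Big(\mathcal L_0(\theta_0)-\sum_iw_i\inf\mathcal L_i\Big).
$$

The weights are positive, so the operator norms of the matrices $G_t$ are bounded by some $M$. By (1) and $\|w\|\le1$,

$$
\|\hat g_t\|\le M/\kappa_t. \tag{6}
$$

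Put $a_t=\|g_t\|$ and consider two cases.

*Case 1: $\liminf a_t=0$.* The Lipschitz condition and (6) give $a_t-a_{t+1}\le\alpha\Lambda\|\hat g_t\|\le M/\kappa_t$. By convexity of the cube on $[0,\infty)$,

$$
a_t^3-a_{t+1}^3\le3a_t^2(a_t-a_{t+1})\le3Ma_t^2/\kappa_t.
$$

Sum from $t$ to $n-1$, and let $n\to\infty$ along a subsequence on which $a_n\to0$. Then $a_t^3\le3M\sum_{s\ge t}a_s^2/\kappa_s$. This is a tail of the convergent series (3), so $g_t\to0$.

*Case 2: $\liminf a_t>0$.* Now (3) gives $\sum_t1/\kappa_t<\infty$. By (6), the steps are absolutely summable. Hence $\theta_t$ converges to some $\theta_*$, and $\|\nabla\mathcal L_0(\theta_*)\|=\lim a_t>0$. If $G(\theta_*)$ had independent columns, continuity of singular values would keep $\kappa_t$ bounded. This contradicts $\sum_t1/\kappa_t<\infty$. ∎

## B. Synthetic Examples

**Proof (Proposition 1).** At a point with $x,y>0$,

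$$
G=\begin{pmatrix}x+1&x-1\\y&y\end{pmatrix},\qquad
\sigma_1\sigma_2=\det G=2y,\qquad
\sigma_1\sigma_2\,G^{-\top}=\begin{pmatrix}y&-y\\1-x&x+1\end{pmatrix}.
$$

Since $G^{-\top}=U\Sigma^{-1}V^\top$, we have $G+\sigma_1\sigma_2G^{-\top}=(\sigma_1+\sigma_2)UV^\top$, the classical formula for a $2\times2$ polar factor. Multiplying by $w$ gives

$$
\hat g=\frac{1}{1+\kappa}\,(x,\;y+1).
$$

A step therefore multiplies $(x,y+1)$ by $1-\alpha/(1+\kappa)\in(0,1)$. It decreases both coordinates, keeps $x$ positive and preserves $x/(y+1)$.

The step also keeps $y$ positive. The first row of $G$ has norm greater than $\sqrt2$, so $\sigma_1>\sqrt2$ and

$$
\|\hat g\|=\sigma_2/\sqrt2=\sqrt2\,y/\sigma_1<y.
$$

By induction, all iterates lie in the open positive quadrant, where $\det G>0$. They converge by monotonicity. Hence $\hat g_t\to0$ and $\sigma_1(G_t)$ is bounded, so $y_t=\sigma_1(G_t)\|\hat g_t\|/\sqrt2\to0$. The preserved ratio gives $x_t\to x_*=x_0/(1+y_0)$.

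At the limit, $\nabla\mathcal L_0=(x_*,0)\ne0$ and the task gradients are $(x_*\pm1,0)$. Their convex hull excludes zero when $x_*>1$. ∎

**Proof (Proposition 2).** Write $\mathcal L_2=k(y)$. In both cases $G=\operatorname{diag}(h'(x),k'(y))$ has negative diagonal entries. So $G$ is invertible, $UV^\top=-I$, and

$$
\hat g=-\tfrac12\min\{|h'(x)|,|k'(y)|\}\,(1,1).
$$

It follows that $x_t=y_t\ge0$. Since $|h'(x)|=1/(1+e^x)$, we also have $x_{t+1}\le x_t+\frac12e^{-x_t}$. The inequality $e^{u/2}\le1+u$ on $[0,1]$ then gives $e^{x_{t+1}}\le e^{x_t}+1$. Therefore $x_t\le\log(t+1)$.

In case (a), the diagonal entries of $G_t$ coincide, so $\kappa_t=1$. Also $\|g_t\|\ge\frac12|h'(x_t)|\ge1/(2t+4)$. As $\nabla\mathcal L_0$ has no zeros, Theorem 1 excludes accumulation points.

In case (b), $\|g_t\|\ge\frac12|k'(y_t)|=1/(2+2y_t^2)\ge1/\big(2+2\log^2(t+1)\big)$. ∎
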